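# Second order size distortion of robust cusum tests under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dürre and Fried (2019) observed that cusum tests of robustly transformed time series become conservative under serial dependence. They left open how to describe and correct this effect. We show that the error of the limiting null distribution, averaged over critical values with a smooth weight, corresponds to a shift of the statistic by $\rho/\sqrt T$, and we identify $\rho$. This holds in every fixed dimension under exponential strong mixing. The long run covariance is estimated with a slowly growing bandwidth, and for Huber type transformations location and scale may be estimated too. For reversible Markov chains we prove a lower bound on $\rho$ that grows like the long run standard deviation and has the best possible leading constant. An example shows that the autocorrelations do not even determine the sign of $\rho$. A data driven correction removes the term of order $T^{-1/2}$ in the same averaged sense.

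## 1. Introduction

Simulations have repeatedly shown that serial dependence distorts the size of cusum tests (Dette and Wied, 2016; Dürre and Fried, 2019). We study this effect for the robust tests of the latter paper.

Let $X_1,\dots,X_T$ be a $p$-dimensional time series and let $\Psi:\mathbb R^p\to\mathbb R^s$ be bounded. For marginal locations and scales $\theta=(\mu,\sigma)$ write $\Psi_\theta(x)=\Psi(D_\sigma^{-1}(x-\mu))$, where $D_\sigma=\operatorname{diag}(\sigma)$. Given an estimator $\hat\theta$, put $Y_{t,T}=\Psi_{\hat\theta}(X_t)$ and

$$
M_T=\max_{k\le T}\frac1{\sqrt T}\Big|\hat U^{-1/2}\sum_{t\le k}(Y_{t,T}-\bar Y_T)\Big|,\qquad
\hat U=\frac1T\sum_{i,j=1}^T k_F\Big(\frac{i-j}{b_T}\Big)(Y_{i,T}-\bar Y_T)(Y_{j,T}-\bar Y_T)^\top .
$$

Here $k_F(x)=\min\{1,(2-2|x|)_+\}$ is the flat-top kernel, and we set $M_T=0$ if $\hat U$ is not positive definite. The statistic of Dürre and Fried is $M_T^2$. Under stationarity their Theorem 1 gives

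$$
P(M_T\le x)\to K(x):=P\Big(\sup_{0\le t\le 1}|B(t)|\le x\Big),\tag{1}
$$

where $B$ is an $s$-dimensional Brownian bridge. For $s=1$ they add $0.5826/\sqrt T$ to $M_T$. This constant, $-\zeta(1/2)/\sqrt{2\pi}$, belongs to independent Gaussian summands (Asmussen, Glynn and Pitman, 1995). Their summary lists the conservativeness under dependence, and its correction, as open problems.

We determine the next term in (1). It gives a lower bound on the error of the asymptotic critical values, shows that the Gaussian correction can be too small by any factor, and leads to a correction that works.

The closest earlier results are the corrected diffusion approximations.

- Siegmund (1979) and Siegmund and Yuh (1982) treat real random walks.
- James, James and Siegmund (1987) treat change point tests for independent Gaussian data.
- Fuh (1997) and Fuh and Lai (2001) treat Markov random walks by Markov renewal theory.
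- Gobet and Menozzi (2010) treat Euler schemes in smooth domains.

These results are pointwise in the boundary, whereas ours is averaged. In exchange we need no Markov, Gaussian or non-lattice assumption, and we cover the multivariate studentized statistic. We know of no earlier expansion in this generality.

From that literature we take the idea of evaluating a solution of the heat equation at the overshoot. Our lower bound adapts the flux and energy identities for the Milne problem of transport theory (Bardos, Santos and Sentis, 1984). Its leading term is the analogue of Marshak's approximation to the extrapolation length.

Section 2 states the assumptions and results, and Section 3 applies them to autoregressive series. The proofs are in the appendix.

## 2. Theoretical results

**Assumption 1.** The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary and strongly mixing with coefficients $\alpha_j\le Ce^{-cj}$.

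**Assumption 2.** The function $\Psi$ is bounded and measurable. At the population value $\theta_0$, the long run covariance matrix $U$ of $\Psi_{\theta_0}(X_t)$ is nonsingular.

**Assumption 3.** Either $\hat\theta=\theta_0$, or both of the following hold.

a) We have $\sup_x|\Psi_\theta(x)-\Psi_{\theta'}(x)|\le C|\theta-\theta'|$ near $\theta_0$, and $\theta\mapsto\Psi_\theta(X_1)$ is almost surely differentiable at $\theta_0$.

b) We have $\sqrt T(\hat\theta-\theta_0)=T^{-1/2}\sum_{t\le T}\psi(X_t)+o_P(1)$ for a bounded centred $\psi$, and $E\min(1,|\hat\theta-\theta_0|)^r=O(T^{-r/2})$ for every $r$.

**Remark.** The marginal and multivariate Huber functions and their cross products satisfy a) when $X_1$ has a density. The median and the MAD satisfy b) when the marginal densities are continuous and positive. The expansion is then the Bahadur representation, and the moment bound follows from (F2) in the appendix, applied to indicators. Sign functions are covered only with known $\theta_0$.

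**Assumption 4.** The bandwidth satisfies $b_T/\log T\to\infty$ and $\log b_T=o(\log T)$.

Put $Y_t=U^{-1/2}\{\Psi_{\theta_0}(X_t)-E\Psi_{\theta_0}(X_t)\}$ and $S_k=Y_1+\dots+Y_k$. For a unit vector $u$ let $\bar S_n(u)=\max_{0\le k\le n}\langle u,S_k\rangle$. With $du$ the uniform distribution on the unit sphere, define

$$
\rho(u)=\lim_{n\to\infty}\sqrt{\frac{\pi}{2n}}\;E\Big[\bar S_n(u)\Big(\langle u,S_n\rangle-\tfrac12\bar S_n(u)\Big)\Big],\qquad \rho=\int\rho(u)\,du .\tag{2}
$$

A *weight* is a continuously differentiable function with compact support in $(0,\infty)$.

**Theorem 1.** Under Assumptions 1–4 the limit (2) exists, and for every weight $\omega$

$$
\sqrt T\int\omega(x)\{P(M_T\le x)-K(x)\}\,dx\;\longrightarrow\;\rho\int\omega(x)K'(x)\,dx .
$$

Suppose $\rho>0$. Choosing weights concentrated near a point gives, for every open interval $I\subset(0,\infty)$,

$$
\liminf_{T\to\infty}\sqrt T\,\sup_{x\in I}\{P(M_T\le x)-K(x)\}\ \ge\ \rho\,\sup_{x\in I}K'(x).\tag{3}
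$$

We therefore call the test conservative if $\rho>0$ and anticonservative if $\rho<0$. The next theorem makes (3) explicit.

**Theorem 2.** Let Assumptions 1 and 2 hold.

a) If $(X_t)$ is a reversible Markov chain, then

$$
\rho\ \ge\ \int\Big\{\frac1{2E|\langle u,Y_0\rangle|}-\frac{E|\langle u,Y_0\rangle|^3}{6}\Big\}\,du .\tag{4}
$$

Moreover, with $\chi=\frac12Y_0+\sum_{j\ge1}E(Y_j\mid X_0)$,

$$
\rho\le2\int E\big[|\langle u,Y_0\rangle|\langle u,\chi\rangle^2\big]\,du .
$$

There are two-state chains along which both sides of (4) tend to infinity while their difference tends to zero.

b) If the $X_t$ are independent, then $\rho\ge1/\sqrt8$.

Part b) is a short consequence of a formula of Spitzer. Together with (3) it shows that, for independent data, no transformation covered by Theorem 1 makes the uniform error in (1) of smaller order than $T^{-1/2}$. For general processes the autocorrelations do not bound $\rho$ on either side.

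**Theorem 3.** For every $A>0$ there are two processes satisfying Assumptions 1 and 2, with $p=s=1$ and $\Psi$ the Huber function, such that $(Y_t)$ is uncorrelated in both, while $\rho>A$ for one and $\rho<-A$ for the other.

The constant can nevertheless be estimated. Cut the sequence $\hat U^{-1/2}(Y_{t,T}-\bar Y_T)$ into $\lfloor T/m_T\rfloor$ blocks of length $m_T$. Let $\hat\rho$ be (2) with $n=m_T$ and the expectation replaced by the average over blocks. Put $\hat\rho=0$ if $\hat U$ is not positive definite.

**Theorem 4.** Let Assumptions 1–4 hold, and let $m_T\to\infty$ with $m_T\le T^{1/3}$. Then for every weight $\omega$

$$
\int\omega(x)\big\{P(M_T+\hat\rho/\sqrt T\le x)-K(x)\big\}\,dx=o(T^{-1/2}).
$$

## 3. Application

For $s=1$ and $\xi=\Psi_{\theta_0}(X_0)-E\Psi_{\theta_0}(X_0)$, inequality (4) reads

$$
\rho\ \ge\ \frac{\sqrt U}{2E|\xi|}-\frac{E|\xi|^3}{6U^{3/2}} .
$$

For a fixed marginal law, the right-hand side increases with the long run variance.

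Consider a stationary Gaussian series $X_t=\phi X_{t-1}+\sqrt{1-\phi^2}\,\varepsilon_t$ with standard normal innovations and $0\le\phi<1$. It is reversible. Take the Huber function with cut-off $1.5$ and $\theta_0=(0,1)$. Then $E|\xi|\approx0.739$, $E\xi^2\approx0.778$, $E|\xi|^3\approx0.946$ and $E\Psi'(X_0)\approx0.866$. The Hermite expansion gives

$$
U\ge E\xi^2+2\{E\Psi'(X_0)\}^2\frac{\phi}{1-\phi}.
$$

Hence $\rho>0.36$ for all $\phi\ge0$, and $\rho>0.97$ for $\phi=0.5$. Already at this moderate dependence the correction $0.5826$ removes at most about 60% of the second order term.

Now let $p$ and $s$ be arbitrary, and fix $\Psi$ and $\theta_0$ such that $\operatorname{Cov}\Psi_{\theta_0}(X_0)$ is nonsingular. If $\Gamma_k$ is the covariance matrix of the $k$th Hermite component, then

$$
U=\sum_{k\ge1}\Gamma_k\frac{1+\phi^k}{1-\phi^k}\ \ge\ \frac1{1-\phi}\sum_{k\ge1}\frac{\Gamma_k}{k}.
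$$

Thus $|Y_0|\le C\sqrt{1-\phi}$, and (4) gives $\rho\ge c/\sqrt{1-\phi}$ for $\phi$ near 1. No fixed bounded transformation avoids the effect.

Theorem 4 also gives an actual test. Draw the critical value, independently of the data, from a weight $\omega$ that is a probability density with $\int\omega K=1-\alpha$. Its support may be any fixed small interval around the usual critical value. The corrected test then has size $\alpha+o(T^{-1/2})$.

## 4. Summary

Averaged over critical values, the leading size error of robust cusum tests is governed by the single constant $\rho$. For reversible chains with a fixed marginal law, this constant grows at least like the long run standard deviation. It cannot be read from the autocorrelations, but it can be estimated and removed.

We have not proved the expansion at a single fixed critical value or under polynomial mixing. The bandwidths of Assumption 4 lie between the orders $\log T$ and $T^{1/3}$ used by Dürre and Fried and include neither. The dimension is fixed, so the growth of the effect with $s$ that they report is not addressed.

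## Appendix A. Proofs

Let $\mathcal F_k=\sigma(X_j:j\le k)$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\|\cdot\|_r$ for the $L^r$ norm. Positive constants $c,C$ may change from line to line. The notation $a\lesssim b$ means $a=O(T^\epsilon b)$ for every $\epsilon>0$. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$, and an event is negligible if its probability is.

We use three standard facts. For (F1) and (F2) see Rio (2017), and for (F3) see Merlevède, Peligrad and Rio (2009). In the last two, $f$ is centred and $|f|\le1$.

- **(F1)** If $\xi$ is $\mathcal F_0$-measurable and $\eta$ depends on $(X_t)_{t\ge j}$, then $|\operatorname{Cov}(\xi,\eta)|$ is at most $4\alpha_j\|\xi\|_\infty\|\eta\|_\infty$ and at most $C\alpha_j^{1/2}\|\xi\|_4\|\eta\|_4$.
- **(F2)** For every $r$, $\|\max_{k\le n}|\sum_{t\le k}f(X_t)|\|_r\le C_r\sqrt n$. For functions of $X_{t-\ell},\dots,X_t$, splitting into residue classes gives the same bound with an extra factor $C\ell$.
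- **(F3)** $P(|\sum_{t\le n}f(X_t)|\ge x)\le C\exp\{-cx^2/(n+x\log^2n)\}$.

Propositions 1–3 hold for any state space of $(X_t)$.

### Gaussian approximation

In this subsection only, $S_k$ denotes the partial sums of a more general stationary sequence $V_t$ of fixed dimension. We assume that $V_t$ is a centred function of $X_{t-\ell},\dots,X_t$ with $|V_t|\le\ell$. The function and the integer $\ell\lesssim1$ may depend on $T$.

Let $\Sigma$ be the long run covariance of $V_t$, let $W$ be a Brownian motion with covariance $\Sigma$, and put $q=8\ell\lceil\log^2T\rceil$. Call $v$ *caloric* if $\partial_tv+\frac12\operatorname{tr}(\Sigma\nabla^2v)=0$. For $V=Y$ we take $\ell$ constant.

**Proposition 1.** There is a deterministic tensor $\kappa$ with $|\kappa|\lesssim1$ and the following property. Let $v$ be a smooth $\mathcal F_0$-measurable random function, caloric on $[0,q]\times\{|z|\le q\ell\}$. Suppose that its spatial derivatives there are bounded by $T$ for orders 1 to 3, and by a random variable $D$ for orders 4 to 8. Then, up to a negligible term,

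$$
\big|E[v(q,S_q)-v(q-1,S_{q-1})]-E\langle\kappa,\nabla^3v(0,0)\rangle\big|\lesssim ED .
$$

*Proof.* Expand $v$ at the origin, counting $t$ as having degree two. The terms of degree at most three approximate $v$ with error $\lesssim D$. Each homogeneous part is caloric and is determined by the corresponding $\nabla^jv(0,0)$. By polarization it is a linear combination of

$$
x,\qquad x^2-\sigma^2t,\qquad x^3-3\sigma^2tx,
$$

where $x=\langle e,z\rangle$, $\sigma^2=e^\top\Sigma e$ and $e$ ranges over a fixed finite set. So we may take $V$ scalar. Negligibility of conditional expectations refers to $L^1$ and follows from (F1).

Put $S_{i,k}=S_k-S_i$ and $\xi_i=S_{i,q}^2-S_{i,q-1}^2-\sigma^2$. Let $j=3q/4$. Then $E(V_q\mid\mathcal F_j)$, $E\xi_j$ and $E(\xi_j\mid\mathcal F_{q/2})$ are negligible. Since $\xi_i=2S_{i,j}V_q+\xi_j$, also $E(\xi_i\mid\mathcal F_i)$ is negligible for $i\le q/2$. This settles the first two polynomials.

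With $i=q/2$, the increment of the third polynomial equals $3S_i^2V_q+3S_i\xi_i$ plus a function of $V_{i+1},\dots,V_q$. Its conditional expectation given $\mathcal F_0$ therefore differs negligibly from its mean. The mean increment of a homogeneous caloric cubic is linear in its third derivative, and this defines $\kappa$. ∎

**Proposition 2.** a) Let $V=Y$ and $n\le T$. Let $G$ be an $\mathcal F_0$-measurable random function with Lipschitz constant $\lambda\le C$, and let $W$ be independent of the data. Then

$$
|E[G(S_n)-G(W(n))]|\lesssim E\lambda+T^{-1}.
$$

b) For general $V$, the polygon $z$ with $z(k/T)=S_k/\sqrt T$ can be coupled with $W$ so that $E\|z-W\|=O(T^{-1/15})$.

*Proof.* We use Lindeberg's method. Let $v(t,\cdot)$ be the convolution of $G$ with the centred normal law of covariance $(n-t)\Sigma+\eta^2I$, where $\eta\ge1$. Replacing $G$ by $v(n,\cdot)$ costs $C\eta\lambda$.

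Write $v(n,S_n)-v(0,0)$ as a sum of increments. The first $q$ contribute $\lesssim\lambda$. For $k>q$ apply Proposition 1 to $v(k-q+\cdot,S_{k-q}+\cdot)$. Its derivatives of orders 3 to 8 are at most $C\lambda/\eta^2$, and at most $C\lambda/(n-k+\eta^2)$ if $\Sigma=I$. Taking $\eta=1$ proves a). Taking $\eta=n^{1/3}$ gives the bound $\lesssim n^{1/3}$ for general $V$.

For b), take a 1-Lipschitz functional on the space of continuous paths. Interpolate both paths linearly over $J=\lceil T^{1/7}\rceil$ blocks of nearly equal length. By (F2) this costs $\lesssim J^{-1/2}$. Replace the block sums by Gaussian ones, starting with the last. This costs $\lesssim J(T/J)^{1/3}T^{-1/2}$. Both errors are $\lesssim T^{-1/14}$, and the Kantorovich–Rubinstein theorem gives the coupling. ∎

From now on $S_k$ and $q$ refer to $Y$. Part b) and Markov's inequality give, uniformly in $u$ and $a\ge0$,

$$
P(\bar S_n(u)\le a)\le C(an^{-1/2}+n^{-1/30}).\tag{5}
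$$

### The mean overshoot

We need a substitute for the renewal theorem in two cases.

- *Flat case:* $r_k=\langle u,S_k\rangle$ and $u_k=u$, with levels $a\ge0$.
- *Curved case:* $r_k=|S_k-ky/\sqrt T|$ with $|y|\le\log T$, and $u_k$ is the direction of $S_k-ky/\sqrt T$. The levels are at least a fixed positive multiple of $\sqrt T$.

Let $\tau_a=\min\{k:r_k>a\}$. The increments of $r$ are bounded, so $|r_{\tau_a+q}-a|\le Cq$. Gordin's corrector $g_k=\sum_{j\ge1}E(Y_{k+j}\mid\mathcal F_k)$ has all moments by (F1). In the flat case define

$$
R_u(a)=\langle u,S_{\tau_a}+g_{\tau_a}\rangle-a,\qquad \Theta_u(L)=\int_0^LER_u(a)\,da .
$$

**Proposition 3.** The following hold uniformly in $u$ and $y$.

a) $\|R_u(a)\|_r=O((2+a)^\epsilon)$ for all $r$ and $\epsilon>0$.

b) There is a Hölder continuous function $\rho(\cdot)$ with $\Theta_u(L)=\rho(u)L+O(L^{1-c})$.

c) Let $N\le T$, and let $F_k$ be adapted with $|F_k|\le1$ and $|F_{k+1}-F_k|\le T^{-1/2}$. In both cases, for admissible levels $a_1<a_2\le\sqrt T\log T$,

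$$
\int_{a_1}^{a_2}E\big[F_{\tau_a}\{r_{\tau_a+q}-a-\rho(u_{\tau_a})\};\ \tau_a\le N\big]\,da=O(T^{1/2-c}).
$$

d) The limit in (2) exists and equals the function in b).

*Proof.* a) For each $\epsilon>0$ the variable $\sup_{k\ge1}k^{-\epsilon}|g_k|$ has all moments. By (5), $E\tau_a^{1/40}\le C(2+a)$. Hölder's inequality gives the claim.

*A restart estimate.* Let $L$ be of order $T^{1/100}$ and put $m=\lceil L^3\rceil$. For a real path $x$ with $x_0=0$ and passage times $\tau_a(x)$, put $\bar x_j=\min(L,\max_{i\le j}x_i)$ and

$$
\mathcal R(x)=\int_0^L(x_{\tau_a(x)+q}-a)1\{\tau_a(x)\le m\}\,da=\sum_{j=1}^m(\bar x_j-\bar x_{j-1})x_{j+q}-\tfrac12\bar x_m^2 .
$$

On paths with bounded increments, $\mathcal R$ is $Cm^2$-Lipschitz in the maximum norm. The difference $E(S_{k+q}-S_k\mid\mathcal F_k)-g_k$ is negligible. Summing over the values $k\le m$ of the passage time, and using a) and (5) for larger values, gives

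$$
E\mathcal R(\langle u,S\rangle)=\Theta_u(L)+O(L^{1-c}).\tag{6}
$$

Now fix a level $a_0$ and put $\tau=\tau_{a_0}$. On $\{\tau\le N\}$ let $x_j=\langle u_\tau,S_{\tau+q+j}-S_{\tau+q}\rangle$. For $j\le m+q$ this differs from $r_{\tau+q+j}-r_{\tau+q}$ by at most $Cm^2T^{-1/2}\log T=o(m^{-2})$. Moreover $r_k\le a_0+Cq$ up to time $\tau+q$, and $|r_{\tau+q}-a_0|\le Cq$. With $\mathcal E_a=\{\tau\le N,\ \tau_a\le\tau+q+m\}$ it follows that, on $\{\tau\le N\}$,

$$
\int_{a_0}^{a_0+L}(r_{\tau_a+q}-a)1_{\mathcal E_a}\,da=\mathcal R(x)+O(q^2),\qquad
\int_{a_0}^{a_0+L}(1-1_{\mathcal E_a})\,da=L-\bar x_m+O(q).
$$

Round $u_\tau$ to a $T^{-1}$-net. Apply (F1) separately for each net point and each value of $\tau$. There are polynomially many terms and $\alpha_q$ is negligible. So in expectations of these two functionals, the increments after $\tau+q$ may be replaced by an independent stationary copy. By (5) and (6), for $\mathcal F_\tau$-measurable $\xi$ with $|\xi|\le1$,

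$$
\int_{a_0}^{a_0+L}E[\xi(r_{\tau_a+q}-a);\mathcal E_a]\,da=E[\xi\,\Theta_{u_\tau}(L);\tau\le N]+O(L^{1-c}),\tag{7}
$$

$$
\int_{a_0}^{a_0+L}P(\{\tau\le N\}\setminus\mathcal E_a)\,da=O(L^{1-c}).\tag{8}
$$

b) Given $L$, take the flat case with $N=T=\lceil L^{100}\rceil$, $\xi=1$ and $a_0\le L^2$. The event $\mathcal E_a$ belongs to $\mathcal F_{\tau_a}$. By (5) and (8), its complement has average probability $O(L^{-c})$. Arguing as for (6), we obtain from (7)

$$
\Theta_u(a_0+L)-\Theta_u(a_0)=\Theta_u(L)+O(L^{1-c}).
$$

Hence $\Theta_u(L')/L'=\Theta_u(L)/L+O(L^{-c})$ for $L^{3/2}\le L'\le L^2$. Iteration reaches every $L'\ge L^{9/4}$ with summable errors. This proves convergence at the stated rate. By (6), $|\rho(u)-\rho(u')|\le CL^{-c}+CL^9|u-u'|$ for all large $L$, which gives Hölder continuity.

c) Cut $[a_1,a_2]$ into intervals of length $L$. The remaining piece costs $CLq$. On each interval replace $\{\tau_a\le N\}$ by $\mathcal E_a$. One part of the symmetric difference is controlled by (8). The other requires $N<\tau_a\le N+q+m$, and all such levels together have measure at most $Cm$. On $\mathcal E_a$, replacing $F_{\tau_a}$ and $\rho(u_{\tau_a})$ by their values at $\tau$ changes the integrand by $O(T^{-c})$. Now apply (7), (8) and b).

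d) In the flat case,

$$
\bar S_T(u)\big(r_T-\tfrac12\bar S_T(u)\big)=\int_0^\infty(r_T-a)1\{\tau_a\le T\}\,da .
$$

Levels above $\sqrt T\log T$ contribute negligibly by (F3). We may replace $r_T$ by $r_{\tau_a+q}$ at expected cost $O(q^2)$. Indeed, $E[Y_k;\tau_a<k-q]$ is negligible, and the levels with $T-q<\tau_a\le T$ have measure at most $Cq$. By c), the expectation equals $\rho(u)E\bar S_T(u)+O(T^{1/2-c})$. Finally, $E\bar S_T(u)/\sqrt T\to\sqrt{2/\pi}$ by Proposition 2. ∎

### Stability of the maximum

**Proposition 4.** The maximizer $(t^*,u^*)$ of $\langle u,B(t)\rangle$ is almost surely unique. For $0<\epsilon\le1$ let

$$
\Delta_\epsilon=\sup_f\big|\,\|B+f\|-\|B\|-\langle u^*,f(t^*)\rangle\big|,
$$

where $f$ ranges over paths whose supremum norm and $\frac13$-Hölder constant are at most $\epsilon$. Then $E\Delta_\epsilon\le C\epsilon^{17/16}$.

*Proof.* For $t\le t'$, the standard deviation $d$ of $\langle u,B(t)\rangle-\langle u',B(t')\rangle$ satisfies

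$$
d^2=(t'-t)(1-t'+t)+t(1-t')|u-u'|^2 .
$$

Choose a maximizer measurably. Let $d_\epsilon$ be its largest $d$-distance from a pair with $\langle u,B(t)\rangle\ge\|B\|-2\epsilon$. Take an independent copy $B'$ and evaluate $B+\eta B'$ at these two pairs. This gives

$$
\sqrt{1+\eta^2}\,E\|B\|=E\|B+\eta B'\|\ge E\|B\|-2\epsilon+\eta\,Ed_\epsilon/\sqrt{2\pi}.
$$

With $\eta=\sqrt\epsilon$ we get $Ed_\epsilon\le C\sqrt\epsilon$, which also proves uniqueness.

If $t^*\in[a,1-a]$, the formula for $d$ gives $|t-t^*|+|u-u^*|\le Cd/a$. Comparing both $|B(1/2)|$ and the supremum outside $[a,1-a]$ with $a^{1/4}$ shows that $P(t^*\notin[a,1-a])\le Ca^{1/4}$. A maximizer for $B+f$ is a $2\epsilon$-maximizer for $B$. Hence

$$
E\Delta_\epsilon\le C\epsilon\{(\sqrt\epsilon/a)^{1/3}+a^{1/4}\}.
$$

Take $a=\epsilon^{1/4}$. ∎

### The expansion with known parameters

Put $h(x)=\int_0^x\omega$, so that $\int\omega(x)P(M\le x)\,dx=h(\infty)-Eh(M)$ for any $M\ge0$. Write $t_k=k/T$ and $z_k=S_k/\sqrt T$. Let $z$ be the polygon through these points, and put $Z(t)=z(t)-tz(1)$.

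**Proposition 5.** The assertion of Theorem 1 holds with $\|Z\|$ in place of $M_T$.

*Proof.* Fix a small $\gamma>0$. The constants $c,C$ in exponents below do not depend on $\gamma$. Put

$$
n=T-\lfloor T^{1-\gamma}\rfloor,\qquad\delta=1-t_n,\qquad N=n-q,\qquad M(y)=\max_{k\le N}|z_k-t_ky| .
$$

*Step 1: a Gaussian endpoint.* Outside a negligible event, $|Z(t)|\le\delta^{1/3}$ for $t\ge t_N$. Since $h$ vanishes near zero, we then have $h(\|Z\|)=h(M(z_T))$. Let $y^*=z_n+\sqrt\delta\,\mathcal N$ with an independent standard normal vector $\mathcal N$. We claim that

$$
Eh(M(z_T))-Eh(M(y^*))=o(T^{-1/2}).\tag{9}
$$

Put $\epsilon=\delta^{1/4}$. Let $e$ be the uniform distance of $M$ from the affine functions on the ball $|y-z_N|\le2\epsilon$. Use the coupling of Proposition 2, with $B(t)=W(t)-tW(1)$. Uniformly on this ball, $M(y)$ equals $\sup_t|B(t)+t(W(1)-y)|$ up to an error with mean $\lesssim\sqrt\delta$. The latter function is within $\Delta_{3\epsilon}+6|W(1)-z_N|$ of an affine one. Thus $Ee\lesssim\epsilon^{17/16}$.

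Since $M$ is convex, its gradients on the ball $|y-z_N|\le\epsilon$ differ by at most $4e/\epsilon$. Let $\nu$ be the average gradient of $h\circ M$ on this smaller ball. There $G(y)=h(M(y))-\langle\nu,y\rangle$ has Lipschitz constant at most $C\min(1,\epsilon+e/\epsilon)$. Extend $G$ by projecting onto the ball, which contains $z_T$ and $y^*$ outside a negligible event.

Proposition 2 a), applied from time $n$, gives $|E[G(z_T)-G(y^*)]|\lesssim T^{-1/2}\epsilon^{1/16}$. The vector $\nu$ is bounded and $\mathcal F_{n-q}$-measurable, so $E\langle\nu,z_T-y^*\rangle$ is negligible. This proves (9).

*Step 2: the heat kernel.* Put $w_k=z_k-t_ky$ and $\tau=\min\{k:|w_k|>x\}$. With $\varphi_r$ the $N(0,rI)$ density,

$$
P(M(y^*)\le x)=\int E[\varphi_\delta(y-z_n);\tau>N]\,dy .\tag{10}
$$

By (F3) we may restrict to $|y|\le(\log T)^{2/3}$. All integrals over $y$ are taken over this ball from now on.

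Let $p_x(r,w)$ be the transition density from $w$ to $0$ in time $r$ of Brownian motion killed on leaving the ball of radius $x$. Expansion in radial eigenfunctions gives

$$
p_1(r,w)=\sum_jc_je^{-\lambda_j^2r/2}\int\cos(\lambda_j\langle u,w\rangle)\,du,\qquad c_j\ge0,
$$

and $p_x(r,w)=x^{-s}p_1(r/x^2,w/x)$. The series extends the kernel to a solution of the heat equation for all $w\in\mathbb R^s$. Since $p_1(r,0)\le\varphi_r(0)$, the spatial derivatives of order $j$ are $O(r^{-(s+j)/2})$. Define the caloric function

$$
v_{x,y}(t,z)=e^{\langle y,w\rangle-(1-t)|y|^2/2}\,p_x(1-t,w),\qquad w=z-ty .
$$

For $x$ in compact subsets of $(0,\infty)$ it has the following properties.

1. For $t\le1-\delta$ and bounded $w$, its derivatives in $(x,t,z)$ up to a fixed order are $O(T^{C\gamma})$.
2. It vanishes when $|w|=x$.
3. Up to negligible terms, $\int v_{x,y}(0,0)\,dy=(2\pi)^{s/2}p_x(1,0)=K(x)$ and $\int\partial_xv_{x,y}(0,0)\,dy=K'(x)$.
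4. For $\delta\le1-t\le2\delta$ and $|w|\le x$, both $v_{x,y}(t,z)-\varphi_{1-t}(y-z)$ and $\partial_xv_{x,y}(t,z)$ are negligible.

To see the last property, note that by the strong Markov property $\varphi_r(w)-p_x(r,w)$ lies between zero and the supremum of $\varphi_{r'}$ on the sphere of radius $x$ over $r'\le r$. This bound also holds for larger radii. Together with the bound on $\partial_x^2v$, it makes $\partial_xv$ negligible.

*Step 3: delayed stopping.* Let $\varsigma=\min(\tau,N)+q$. The event $\{\varsigma\ge k\}$ belongs to $\mathcal F_{k-q}$, so Proposition 1 applies to every step $k>q$ of $v(t_k,z_k)$ stopped at $\varsigma$. The first $q$ steps contribute $O(T^{C\gamma-1})$, because $Ez_q=0$. Hence

$$
Ev_{x,y}(t_\varsigma,z_\varsigma)=v_{x,y}(0,0)+T^{-3/2}\sum_{j=1}^NE[\langle\kappa,\nabla^3v_{x,y}(t_j,z_j)\rangle;\tau\ge j]+O(T^{C\gamma-1}).\tag{11}
$$

Integrate against $\omega(x)\,dx\,dy$. Up to $O(T^{C\gamma-1/2})$, the $j$th summand becomes the expectation of

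$$
\iint\omega(x)\langle\kappa,\nabla^3v_{x,y}(t_j,z_j)\rangle\,1\Big\{\max_{i\le j}|z_i-t_iy|\le x\Big\}\,dx\,dy .
$$

This functional of the path is $O(T^{C\gamma})$-Lipschitz. It is odd, since $v_{x,-y}(t,-z)=v_{x,y}(t,z)$. Its expectation under Brownian motion is therefore zero. By Proposition 2, the whole third order term contributes $O(T^{C\gamma-1/2-1/15})$.

*Step 4: the boundary term.* On $\{\tau>N\}$, property 4 lets us replace $v_{x,y}(t_n,z_n)$ by $\varphi_\delta(y-z_n)$, unless $|w_N|\le x<|w_n|$. These $x$ have measure at most $Cq/\sqrt T$, and both functions are $O(T^{C\gamma-1/2})$ there.

Let $\Lambda_y(t,w)$ be $\partial_xv_{x,y}(t,w+ty)$ evaluated at $x=|w|$. On $\{\tau\le N\}$, properties 1 and 2 give

$$
v_{x,y}(t_\varsigma,z_\varsigma)=-\Lambda_y(t_\tau,w_\tau)\,(|w_{\tau+q}|-x)+O(T^{C\gamma-1}).
$$

Apply Proposition 3 c) in the curved case, with $a=x\sqrt T$ and $F_k=T^{-C\gamma}\omega(|w_k|)\Lambda_y(t_k,w_k)$, held constant after time $N$. Together with (10) and (11) this yields

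$$
\int\omega(x)\{P(M(y^*)\le x)-K(x)\}\,dx=T^{-1/2}\int EJ_y(z)\,dy+O(T^{C\gamma-c-1/2}),\tag{12}
$$

where

$$
J_y(z)=\int_0^{t_N}\omega(|w(t)|)\,\Lambda_y(t,w(t))\,\rho\Big(\frac{w(t)}{|w(t)|}\Big)\,d\bar w(t).
$$

Here $w(t)=z(t)-ty$, and $\bar w$ is the running maximum of $|w|$.

*Step 5: evaluation.* The integrand of $J_y$ is bounded and Hölder continuous in $(t,w)$, with constants $O(T^{C\gamma})$. We may truncate $\bar w$ above the support of $\omega$. Approximate $J_y(z)$ and $J_y(W)$ by Riemann–Stieltjes sums over $\lceil T^{1/30}\rceil$ intervals. By (F2) the mean error is $O(T^{C\gamma-c})$. The two sums differ by at most

$$
CT^{C\gamma}\big(T^{1/30}\|z-W\|+\|z-W\|^c\big).
$$

So $z$ may be replaced by $W$ in (12).

Rotating $W$ and $y$ together now replaces $\rho(\cdot)$ by its mean $\rho$. Let $\tau'$ be the first time at which $|W(t)-ty|=x$. Then

$$
\int EJ_y(W)\,dy=\rho\iint\omega(x)\,E[\partial_xv_{x,y}(\tau',W(\tau'));\tau'\le t_N]\,dx\,dy .
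$$

The function $\partial_xv_{x,y}$ is caloric. By optional stopping and properties 3 and 4, the right-hand side equals $\rho\int\omega K'$ up to a negligible term. Choosing $\gamma$ small and using (9) completes the proof. ∎

### Proof of Theorem 1

It remains to show that $Eh(M_T)-Eh(\|Z\|)=o(T^{-1/2})$. If $\hat\theta=\theta_0$, the parts concerning $\theta$ are omitted.

Define $U(\theta)$, $Y_t(\theta)$ and $Z_\theta$ as before, with $\theta$ in place of $\theta_0$. By (F1) and dominated convergence, $U(\cdot)$ is Lipschitz near $\theta_0$ and differentiable at $\theta_0$. So $Y_t(\theta)$ inherits Assumption 3 a). If $\hat I(\theta)$ denotes the kernel estimator computed from $Y_t(\theta)$, then $M_T=\|\hat I(\hat\theta)^{-1/2}Z_{\hat\theta}\|$.

Let $V_t(\theta)$ be the centred version of

$$
Y_tY_t^\top+\sum_{j\ge1}k_F(j/b_T)\big(Y_tY_{t-j}^\top+Y_{t-j}Y_t^\top\big),
$$

evaluated at $\theta$, and put $A(\theta)=T^{-1}\sum_{t\le T}V_t(\theta)$. The kernel is flat near zero and $b_T/\log T\to\infty$, so the subtracted mean differs negligibly from $I$. Hence

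$$
\hat I(\theta)=I+A(\theta)+O\big(b_T|\bar Y(\theta)|^2+b_T^2/T\big).
$$

By (F2) and Kolmogorov's chaining bound, for all $r$ and small $\eta$,

$$
\Big\|\sup_{|\theta-\theta_0|\le\eta}\|Z_\theta-Z\|\Big\|_r\le C_r\eta .\tag{13}
$$

The same holds for $\sqrt T\,\bar Y(\theta)$, and with $\lesssim$ for $\sqrt TA(\theta)$. Discard the negligible event $|\hat\theta-\theta_0|>T^{-0.49}$. With $A=A(\theta_0)$ and $D=Z_{\hat\theta}-Z$ we obtain, outside a negligible event,

$$
h(M_T)-h(\|Z\|)=h'(\|Z\|)\big(\|Z+D-\tfrac12AZ\|-\|Z\|\big)+O(T^{-0.8}).
$$

Let $(t_Z,u_Z)$ maximize $\langle u,Z(t)\rangle$. Put $l(f)=\langle u_Z,f(t_Z)\rangle$ and $\mathcal D(f)=\|Z+f\|-\|Z\|-l(f)$. The functional $\mathcal D$ is nonnegative and convex, so

$$
0\le\mathcal D(D-\tfrac12AZ)\le\tfrac12\mathcal D(2D)+\tfrac12\mathcal D(-AZ).
$$

We can therefore treat the two perturbations separately.

*Location and scale.* Splitting according to the dyadic size of $\sqrt T|\hat\theta-\theta_0|$ and using (13) shows that $\sqrt T\|D\|$ is bounded in $L^2$. By (F2), the process $e\mapsto\sqrt T(Z_{\theta_0+e/\sqrt T}-Z)$ is tight on compact sets.

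Let $\dot Y_t$ be the derivative at $\theta_0$. For fixed $e$, this process differs from the cusum process of $\dot Y_te$ by the cusum process of bounded variables that tend to zero almost surely. The difference vanishes in probability by (F1) and (F2). Hence $(Z,\sqrt TD)$ converges weakly to $(B,\dot B\zeta)$, where $(B,\dot B,\zeta)$ is jointly centred Gaussian.

Since the maximizer for $B$ is unique, $\sqrt T\mathcal D(2D)\to0$ in probability, and $\sqrt T\,h'(\|Z\|)\,l(D)$ converges in law to

$$
h'(\|B\|)\langle u^*,\dot B(t^*)\zeta\rangle .
$$

This variable changes sign when $(B,\dot B,\zeta)$ does, so its mean is zero. By uniform integrability, both expectations tend to zero.

*Long run covariance.* Apply Proposition 2 b) to $(Y_t,V_t(\theta_0))$. It couples $(Z,\sqrt TA)$ with a centred Gaussian pair $(B,\Xi)$ at mean distance $O(T^{-1/15})$. All moments of $\Xi$ are $\lesssim1$.

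Put $f=\sqrt TAZ$ and $\eta=T^{-1/30}$. By convexity, $l(f)$ and all quotients $(\|Z+\lambda f\|-\|Z\|)/\lambda$ with $0<|\lambda|\le\eta$ lie between the two quotients at $\lambda=\pm\eta$. By the coupling and Proposition 4, these two are at $L^1$ distance

$$
\lesssim T^{-1/15}/\eta+\eta^{1/16}
$$

from $\langle u^*,\Xi B(t^*)\rangle$. Therefore $\sqrt T\,E\mathcal D(-AZ)\to0$, and

$$
\sqrt T\,E[h'(\|Z\|)\,l(AZ)]=E[h'(\|B\|)\langle u^*,\Xi B(t^*)\rangle]+o(1).
$$

The last expectation vanishes by the symmetry $(B,\Xi)\mapsto(-B,-\Xi)$. ∎

### Proof of Theorem 2

a) Let $Q$ be the transition operator and $\pi$ the stationary law. By (F1), the spectral measure of every bounded centred function is supported in $[-e^{-c},e^{-c}]$. By density, $Q$ has norm less than one on the centred functions in $L^2(\pi)$.

Fix $u$, write $\langle u,Y_t\rangle=f(X_t)$, and put $g=\sum_{j\ge0}Q^jf$. In this proof $\chi$ denotes the scalar function $g-f/2$. The long run variance of $f(X_t)$ is one, so $\pi(f\chi)=\frac12$. Define

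$$
e(a,x)=Qg(x)-a,\qquad
\beta(a,x)=\begin{cases}E[R_u(a)\mid X_0=x],&a\ge0,\\ e(a,x),&a<0,\end{cases}
$$

and put $\tilde\beta(a,x)=\beta(a-f(x),x)$. The Markov property gives $\beta(a,\cdot)=Q\tilde\beta(a,\cdot)$ for almost every $a\ge0$.

For a function $\psi(a,x)$, define its flux through the level $l$ by the oriented integral

$$
\Phi_\psi(l)=\int\!\!\int_{l-f(x)}^l\psi(a,x)\,da\,\pi(dx).
$$

Then

$$
\Phi_\psi(l)-\Phi_\psi(0)=\int_0^l\pi[\psi(a,\cdot)-\psi(a-f,\cdot)]\,da .
$$

On $l\ge0$, the flux $\Phi_\beta$ is constant by stationarity. The flux $\Phi_{(a+g)\beta}$ is constant because $Q$ is self-adjoint and $g-f=Qg$. The flux $\Phi_{\beta^2}$ decreases at rate

$$
\pi\tilde\beta^2-\pi\beta^2\ge c\operatorname{Var}_\pi\beta(a,\cdot).
$$

We now average over $l\in[0,L]$. By Proposition 3 a), for $\psi=\beta$ and $\psi=\beta^2$ the average of $\Phi_\psi$ is $L^{-1}\int_0^L\pi(f\psi)\,da+o(1)$. The case $\psi=\beta^2$ shows that $\int_0^L\operatorname{Var}_\pi\beta\,da=O(L^\epsilon)$. Since $\pi f=0$, both averages then tend to zero.

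In particular $\Phi_\beta\equiv0$, so in $\Phi_{(a+g)\beta}(l)$ we may replace $a+g$ by $a-l+g$. Its average is then $L^{-1}\int_0^L\pi(f\chi\beta)\,da+o(1)$. By the variance bound and Proposition 3 b), this tends to $\rho(u)/2$. Writing $\Phi_\psi$ for $\Phi_\psi(0)$, we have shown

$$
\Phi_\beta=0,\qquad\Phi_{\beta^2}\ge0,\qquad2\Phi_{(a+g)\beta}=\rho(u).\tag{14}
$$

Let $\Omega_+=\{-f<a<0\}$ and $\Omega_-=\{0<a<-f\}$, equipped with the measure $da\,d\pi$. Each has mass $\pi|f|/2$, and $\Phi_\psi=\int_{\Omega_+}\psi-\int_{\Omega_-}\psi$. Put $m=a+f/2$, which for given $x$ ranges over $(-|f|/2,|f|/2)$. Then $e=\chi-m$ and $a+g=\chi+m$.

The function $V=\beta-e$ vanishes on $\Omega_+$. Since $\Phi_e=\pi(f\chi)=\frac12$, the first identity in (14) gives $\int_{\Omega_-}V=\frac12$. The other two give

$$
\begin{aligned}
\rho(u)&\ge2\Phi_{(\chi+m)\beta}-\Phi_{\beta^2}\\
&=\pi\big(f\chi^2-\tfrac14f^3\big)+\int_{\Omega_-}\{(V-2m)^2-4m^2\}\\
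&\ge\pi\big(f\chi^2-\tfrac14f^3\big)+\frac1{2\,\pi|f|}-\frac13\pi(f_-^3).
\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality with $\int_{\Omega_-}(V-2m)=\frac12$. The first term is odd in $u$, so averaging over $u$ and $-u$ proves (4).

Similarly,

$$
\rho(u)\le2\Phi_{(\chi+m)\beta}+\Phi_{\beta^2}\le\int_{\Omega_+}(3\chi^2-m^2)+\int_{\Omega_-}(\chi^2+m^2).
$$

Averaging over $u$ and $-u$ gives the upper bound $2\pi(|f|\chi^2)$.

Finally, take the symmetric chain on $\{-1,1\}$ with lag one correlation $\phi$ and $\Psi_{\theta_0}(\pm1)=\pm1$. Then $U=(1+\phi)/(1-\phi)$, $|f|=U^{-1/2}$ and $\chi=Uf/2$. The two bounds become

$$
\frac{\sqrt U}{2}-\frac1{6U^{3/2}}\le\rho\le\frac{\sqrt U}{2}.
$$

Let $\phi\to1$.

b) Here $g_k=0$. Let $H_u$ be the first strict ascending ladder height of $\langle u,S_k\rangle$. The renewal reward theorem and Proposition 3 b) give

$$
\rho(u)=\frac{EH_u^2}{2EH_u}\ge\frac{EH_u}{2}.
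$$

Spitzer's formula (Feller, 1971, Section XVIII.5) states that

$$
EH_u=2^{-1/2}\exp\sum_{n\ge1}\frac1n\Big\{\frac12-P(\langle u,S_n\rangle>0)\Big\}.
$$

Hence $EH_u\,EH_{-u}\ge\frac12$, and $\frac12\{\rho(u)+\rho(-u)\}\ge1/\sqrt8$. ∎

### Proof of Theorem 3

We construct bounded sequences. After rescaling, the Huber function with $\theta_0=(0,1)$ leaves them unchanged.

Independent variables equal to $\pm n$ with probability $1/(2n^2)$ each, and to zero otherwise, have variance one and ladder height $n$. So $\rho=n/2$.

For the other sign, concatenate independent blocks with independent symmetric signs:

- $\pm(1,1)$ with probability $1/4$;
- a spike $\pm(n,-n)$ with probability $1/(4n^2)$;
- $\pm(1)$ otherwise.

The stationary version is a function of a finite irreducible aperiodic Markov chain, whose state records the current block and the position in it. Thus Assumption 1 holds. Different blocks are uncorrelated, and the contributions of the first two types at lag one cancel. The sequence is therefore uncorrelated, and its variance lies in $[1,2]$.

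We apply Proposition 3 with the filtration of this chain and work in unstandardized units. Then $S_k+g_k$ is the value of the sum at the end of the current block, so $R_u(a)\le2$.

Let $a\ge2n$, and consider the first block end at which the sum exceeds $a-n/2$. If the level $a$ was crossed earlier, it was crossed by a spike, and $R_u(a)\le-n/2$.

Otherwise consider the next $\lfloor n^2/1000\rfloor$ blocks. With probability bounded below, they contain an upward spike. Independently, by Kolmogorov's inequality, the partial sums of the same number of non-spike blocks stay within $n/8$ with probability at least $1/2$. If both occur and $n$ is large, then $R_u(a)\le-n/4$.

Hence $ER_u(a)\le2-cn$ for all $a\ge2n$ and $u=\pm1$, with $c$ independent of $n$. It follows that $\rho\to-\infty$ as $n\to\infty$. ∎

### Proof of Theorem 4

By the proof of Theorem 1, outside a negligible event the vectors $\hat U^{-1/2}(Y_{t,T}-\bar Y_T)$ are within $T^{-0.48}$ of $Y_t$, up to a common orthogonal transformation. That transformation does not affect $\hat\rho$.

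Let $\tilde\rho$ be the estimator computed from the $Y_t$. Partial sums within a block differ by at most $m_TT^{-0.48}\to0$. By (F2), the expectation of $|\hat\rho-\tilde\rho|$ outside the negligible event tends to zero.

Each block term of $\tilde\rho$ has $L^4$ norm $O(\sqrt{m_T})$. So (F1) gives $\operatorname{Var}\tilde\rho=O(m_T^2/T)\to0$, and Proposition 3 d) gives $E\tilde\rho\to\rho$. Since $h$, $h'$ and $h''$ are bounded,

$$
Eh(M_T+\hat\rho/\sqrt T)=Eh(M_T)+\frac{\rho}{\sqrt T}\,Eh'(\|B\|)+o(T^{-1/2}).
$$

By Theorem 1 the right-hand side equals $Eh(\|B\|)+o(T^{-1/2})$, which is the assertion. ∎
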